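# Exact Sample Complexity of Subspace Identification Under Post-Nonlinear Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In a post-nonlinear (PNL) mixture, $K$ latent components are mixed into $M>K$ channels, and each channel is distorted by an unknown function. Lyu and Fu showed that a null space criterion removes the distortions, and bounded its error from $N$ samples by an approximation term plus $O(N^{-1/4})$. This work determines how far that guarantee can be improved when the learner can represent the inverse distortions. Consider any analytic learner class with $r$ shape parameters per channel, e.g., polynomials or tanh networks, and let
$$N_\star=K+1+\left\lceil \frac{Mr}{M-K}\right\rceil .$$
For almost every regular model, $N_\star+1$ samples make the error exactly zero. With fewer than $N_\star$ samples, the criterion has a continuum of spurious solutions and no estimator succeeds. The proof rests on an interpolation theorem for vector-valued ridge functions. For arbitrary analytic distortions and overparameterized learners, the same count is shown to hold when $M-K\le (K+1)/3$, and to hold up to a factor of five otherwise. Two examples show that the one extra sample can be necessary, and that exceptional distortions can nearly double the sample complexity.

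## 1 Introduction

Unsupervised mixture learning seeks latent components that are observed only after mixing. The PNL model [1] covers the common situation in which each sensor applies its own unknown nonlinearity to a linear mixture. Once the nonlinearities are removed, the theory of linear mixtures applies.

Lyu and Fu [2] showed that this removal needs neither independence nor nonnegativity of the latent components. It is enough to find element-wise transformations that place the data in a subspace of the right dimension. With finitely many samples, their bound on the remaining nonlinearity decays as $N^{-1/4}$, and it stays positive even if the learner has no approximation error.

A count of equations suggests that much more is true. Each sample must be orthogonal to a null space of dimension $M-K$, so it supplies $M-K$ equations. However, these equations are all generated by the same $K$ latent numbers, and they could be highly redundant when $M\gg K$. How many samples does exact nonlinearity removal require?

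We answer this question to within one sample. The contributions are as follows.

**A Sharp Sample Threshold.** We show that the linearized equations have no redundancy until they outnumber the unknowns. This holds for every analytic learner class at every regular parameter, and for every mixing matrix in general position. It gives a lower bound of $N_\star$ samples for all estimators, and global identifiability of almost every model from $N_\star+1$ samples.

**Worst-Case Analysis.** We also give a guarantee that excludes no analytic distortion and allows overparameterized learners. It matches the lower bound to within one sample when $M-K\le (K+1)/3$.

**Examples That Limit Further Improvement.** We construct a class for which $N_\star$ samples fail on an open set of models. We construct another in which an exceptional model needs more than $2r$ samples, however many channels there are.

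**Notations.** We write $[n]=\{1,\dots,n\}$, and $a_m^\top$ for the $m$th row of $A$. The range and null space are $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$, and $A^\dagger$ is the pseudoinverse. The Hadamard product is $\circledast$, and powers of vectors are taken entry by entry. "Analytic" means real analytic.

## 2 Background

### 2.1 Post-Nonlinear Mixtures and the Null Space Criterion

The PNL model is
$$x_\ell=g(As_\ell),\qquad \ell\in[N],\tag{1}$$
where $A\in\mathbb R^{M\times K}$ and $g=(g_1,\dots,g_M)$ acts element-wise. Throughout, $M>K\ge2$ and $D=M-K$. Imposed on the samples, the criterion of [2] reads
$$\begin{aligned}
\text{find }\ & Q\in\mathbb R^{M\times D}\ \text{ and invertible } f_1,\dots,f_M\in\mathcal F\\
\text{s.t. }\ & Q^\top f(x_\ell)=0\ \ \forall \ell\in[N],\qquad Q^\top Q=I,\qquad \|Q\|_0=MD.
\end{aligned}\tag{2}$$
Invertibility is required on the range of each channel. We call a solution *spurious* if some $h_m=f_m\circ g_m$ is not affine.

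For the least squares form of (2), Theorem 2 of [2] bounds $\mathbb E\|h''(As)\|_2^2$ by $O(\nu+(R/N)^{1/4})$. Here $R$ is the network width, $\nu$ is the approximation gap, and conditioning factors are suppressed. The same exponent appears for simplex-structured mixtures in [3]. We study the case $\nu=0$, in which the least squares minimizers are the solutions of (2).

### 2.2 Identification From Finitely Many Measurements

For *scalar* measurements, counting parameters is known to work. In an identifiable analytic model with $p$ parameters, $2p+1$ generic measurements separate all pairs of models [4, 5], and $p+1$ identify a fixed model [6, 7, 8]. See [9] for tanh networks. Applied to $K+1$ channels at a time, this technique shows that $(K+1)(r+1)+1$ samples suffice for (2). It uses one equation per sample, and it is larger than $N_\star$ by a factor of about $K+1$ when $M,r\gg K$.

For *vector* measurements, counting can fail. The maps $s\mapsto \omega\times s$ on $\mathbb R^3$ have three parameters and three outputs, yet one evaluation never determines $\omega$. It also fails in (1) if $K=1$, since $h_m(t)=a_mp(t/a_m)$ preserves $\mathcal R(A)$ for every function $p$. A proof must therefore use the structure of the model.

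The closest result of this kind that we know is due to Li, Lee and Bresler [10]. They proved that counting gives the sample complexity of blind gain and phase calibration, where the distortions are linear and the subspace is known.

## 3 Finite-Sample Identifiability

We use the following assumptions.

**Assumption 1 (Generative Model).** Every $K$ rows of $A$ are linearly independent. The tuple $(s_1,\dots,s_N)$ has a density on $\mathcal S^N$, where $\mathcal S\subset\mathbb R^K$ is compact and convex with nonempty interior $\Omega$. Each $g_m$ is analytic, with $g_m'\neq0$, on an open interval $\mathcal J_m\supset a_m^\top\mathcal S$. It takes values in an open interval $\mathcal I$.

**Assumption 2 (Learner Class).** The class is
$$\mathcal F=\{\alpha\varphi_\theta+\beta:\ \alpha\ne0,\ \beta\in\mathbb R,\ \theta\in\Theta\},$$
where $\Theta\subset\mathbb R^r$ is open, $r\ge1$, $\varphi_\theta(x)$ is jointly analytic on $\Theta\times\mathcal I$, and no $\varphi_\theta$ is constant.

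**Definition 1 (Regular Parameter).** A parameter $\theta$ is *regular* if the functions $1,\varphi_\theta,\partial_{\theta_1}\varphi_\theta,\dots,\partial_{\theta_r}\varphi_\theta$ are linearly independent.

**Assumption 3 (Regular Realizability).** For each $m$, there is a regular $\theta_m^\star$ such that $\varphi_{\theta_m^\star}\circ g_m$ is affine.

For the polynomials $\varphi_\theta(x)=x+\sum_{i=1}^r\theta_ix^{i+1}$, every parameter is regular. The tanh networks of [2], with an output bias added, correspond to
$$\varphi_\theta(x)=\tanh(v_1x)+\sum_{i=2}^Rw_i\tanh(v_ix),\qquad r=2R-1.$$
Such a parameter is regular if the $w_i$ are nonzero and the $|v_i|$ are nonzero and distinct. To see this, take the largest $|v_i|$ occurring in a linear relation. At $x=\sqrt{-1}\,\pi/(2v_i)$, the function $x\operatorname{sech}^2(v_ix)$ has a double pole, $\tanh(v_ix)$ has a simple pole, and the other terms have no pole.

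It is convenient to remove the affine ambiguities from (2). Let $\Xi$ be the manifold of tuples $\xi=(\theta_1,\dots,\theta_M,\Pi)$, where $\theta_m\in\Theta$ and $\Pi$ is a $K$-dimensional affine subspace of $\mathbb R^M$. Its dimension is
$$P=Mr+D(K+1),\qquad\text{so that}\qquad N_\star=\lceil P/D\rceil .$$
Write $\varphi_{\boldsymbol\theta}(x)=(\varphi_{\theta_m}(x_m))_{m\in[M]}$. We say that $\xi$ *fits* $x$ if $\varphi_{\boldsymbol\theta}(x)\in\Pi$. Every solution of (2) gives a $\xi$ that has the same $\theta_m$'s and fits all the samples.

Under Assumption 3, we may rescale the rows of $A$ and the arguments of $g$ so that $\varphi_{\boldsymbol\theta^\star}(g(As))=As+b$. The ground truth is then $\xi^\star=(\boldsymbol\theta^\star,\,b+\mathcal R(A))$.

### 3.1 A Sharp Sample Threshold

**Theorem 1 (Lower Bound).** *Let Assumptions 1–3 hold, and let $K+1\le N<N_\star$.*

*(a) Almost surely, the points near $\xi^\star$ that fit all samples form a manifold of dimension $P-DN\ge1$. Each of them, other than $\xi^\star$, gives a spurious solution of (2).*

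*(b) Suppose that the model is random, that the assumptions hold conditionally on it, and that $\xi^\star$ has a density on $\Xi$. Then, for any Borel estimator $\widehat{\boldsymbol\theta}(x_1,\dots,x_N)$, the probability that all $\varphi_{\widehat\theta_m}\circ g_m$ are affine is zero.*

**Theorem 2 (Exact Nonlinearity Removal).** *There is a null set $\Xi_0\subset\Xi$, depending only on the learner class, $M$ and $K$, with the following property. If Assumptions 1–3 hold, $\xi^\star\notin\Xi_0$ and $N\ge N_\star+1$, then almost surely (2) has no spurious solution.*

Theorem 2 is global, since it covers all solutions, however far from the truth. The condition $\xi^\star\notin\Xi_0$ holds with probability one if $A$ and the parameters $(\alpha,\beta,\theta)$ of the inverse distortions have a joint density. Unlike Theorem 1 of [2], it places no upper limit on $M$. Additional channels reduce the threshold, from $(K+1)(r+1)$ at $M=K+1$ to $K+r+2$ once $M\ge K(r+1)$.

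Both theorems follow from an interpolation result. Let the columns of $Q$ be a basis of $\mathcal N(A^\top)$. For each $m$, let $w_{m,1},\dots,w_{m,r}$ be analytic on $\mathcal J_m$, with $1,t,w_{m,1},\dots,w_{m,r}$ linearly independent. For $c_0\in\mathbb R^D$, $C\in\mathbb R^{D\times K}$ and $z=(c_0,C,(c_{m,i}))\in\mathbb R^P$, define
$$T_sz=c_0+Cs+Q^\top\Big(\sum_{i=1}^rc_{m,i}\,w_{m,i}(a_m^\top s)\Big)_{m\in[M]}\in\mathbb R^D.\tag{3}$$

**Proposition 1 (Ridge Interpolation).** *Suppose that every $K$ rows of $A$ are independent. For every $N$ and almost every $(s_1,\dots,s_N)\in\Omega^N$, the map $z\mapsto(T_{s_1}z,\dots,T_{s_N}z)$ has rank $\min\{DN,P\}$.*

The proof moves the points into limiting positions, a method familiar from polynomial interpolation [11]. It succeeds here because one evaluation has maximal rank on *every* subspace of a fixed degree.

**Lemma 1 (Transversality).** *For every integer $j\ge2$ and every subspace $Z\subset\mathbb R^M$, there is an $s\in\mathbb R^K$ such that $As$ has no zero entry and $c\mapsto Q^\top(c\circledast(As)^j)$ has rank $\min\{\dim Z,D\}$ on $Z$.*

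Lemma 1 is proved in Appendix A. It is the step that needs $K\ge 2$.

**Proof of Proposition 1:** The minors of the map are analytic on the connected set $\Omega^N$. It is therefore enough to find one tuple with the stated rank.

*Step 1: Monomials.* Take $w_{m,i}(t)=t^{i+1}$, and allow points anywhere in $\mathbb R^K$. Split the parameter space by degree as $E_0\oplus E_1\oplus\dots\oplus E_{r+1}$. The spaces $E_0$ and $E_1$ hold $c_0$ and $C$. For $j\ge2$, we have $E_j\cong\mathbb R^M$ and $T_sc=Q^\top(c\circledast(As)^j)$ on $E_j$.

We use the following observation. Let $Z'$ have a basis of vectors $z_i\in E_{j_i}$. Suppose that a subspace $Y$ contains, for each $i$, a vector $\tilde z_i$ equal to $z_i$ plus terms of lower degree. We then say that $Z'$ *lifts* to $Y$. As $\tau\to\infty$,
$$\tau^{-j_i}T_{\tau s}\tilde z_i\to T_sz_i .$$
Hence, if $n$ evaluations have rank $k$ on $Z'$, then the evaluations at the dilated points have rank at least $k$ on $Y$ for large $\tau$.

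Call $Z=Z_j\oplus E_{j+1}\oplus\dots\oplus E_{r+1}$ a *tail*, where $j\ge2$ and $Z_j\subset E_j$ is any subspace. We claim that, for every tail and every $n$, some $n$ evaluations have rank $\min\{Dn,\dim Z\}$ on $Z$.

We use induction on $n$, the case $n=0$ being trivial. Choose the first point $s$ by applying Lemma 1 to $Z_j$, and put $Y=Z\cap\ker T_s$. There are three cases.

- a) Suppose $\dim Z_j\ge D$. Then $T_sZ_j=\mathbb R^D$, so the value of any higher-degree vector can be cancelled by a vector in $Z_j$. Thus the tail $Z'=(Z_j\cap\ker T_s)\oplus E_{j+1}\oplus\cdots$ lifts to $Y$.
- b) Suppose $\dim Z_j<D$ and $j\le r$. Then $T_s$ is injective on $Z_j$. It maps $E_{j+1}$ onto $\mathbb R^D$, because $As$ has no zero entry. So $Z'_{j+1}=\{c\in E_{j+1}:T_sc\in T_sZ_j\}$ has dimension $M-D+\dim Z_j$. The tail $Z'=Z'_{j+1}\oplus E_{j+2}\oplus\cdots$ lifts to $Y$, using $Z_j$ for its first summand and $E_{j+1}$ for the others.
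- c) Suppose $\dim Z_j<D$ and $j=r+1$. Then $T_s$ is already injective on $Z$.

In cases a) and b), $T_s$ has rank $D$ on $Z$, and $\dim Z'=\dim Z-D$. By induction and the observation, $n-1$ further points add rank $\min\{D(n-1),\dim Z-D\}$. This proves the claim.

If $N\le K+1$, affinely independent points give rank $DN$ on $E_0\oplus E_1$. Otherwise, start with $K+1$ such points. Subtracting affine interpolants shows that $E_2\oplus\dots\oplus E_{r+1}$ lifts to the common kernel of these evaluations. The total rank is then
$$D(K+1)+\min\{D(N-K-1),Mr\}=\min\{DN,P\}.$$

*Step 2: General functions.* Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $s_0\in\Omega$ so that, for every $m$, the Wronskian of $1,t,w_{m,1},\dots,w_{m,r}$ is nonzero at $t_m=a_m^\top s_0$. Their span then has a basis consisting of $1$, $t-t_m$ and functions
$$v_{m,j}(t)=(t-t_m)^j+O(|t-t_m|^{r+2}),\qquad 2\le j\le r+1.$$
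Replacing the $w$'s by the $v$'s is an invertible change of $z$, since affine terms are absorbed by $c_0+Cs$.

Evaluate at $s_0+\varepsilon s_\ell$, with the $s_\ell$ from Step 1. Write the affine part in the variable $(s-s_0)/\varepsilon$, and divide the columns of degree $j\ge 2$ by $\varepsilon^j$. As $\varepsilon\to0$, the matrix converges to that of Step 1. It therefore has the stated rank for small $\varepsilon$. ∎

To apply the proposition, parameterize the subspaces near $b+\mathcal R(A)$ as $\{b+y:\ Q^\top y+CA^\dagger y+c_0=0\}$. The fitting equations become
$$(Q^\top+CA^\dagger)(\varphi_{\boldsymbol\theta}(x_\ell)-b)+c_0=0,\qquad \ell\in[N].$$
Their Jacobian $J_N$ with respect to $\xi$, at $\xi^\star$, is given by (3) with $w_{m,i}=(\partial_{\theta_i}\varphi_{\theta})|_{\theta=\theta_m^\star}\circ g_m$. Regularity supplies the required independence. Hence
$$\operatorname{rank}J_N=\min\{DN,P\}\quad\text{almost surely.}\tag{4}$$

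We also use three standard facts.

- **(F1)** The common zero set of finitely many analytic functions is a countable union of analytic submanifolds [12]. Its dimension is the largest of their dimensions. If it lies in a product $Y\times Y'$ and its fibers over $Y$ have dimension at most $k$, then it has dimension at most $\dim Y+k$, by the constant rank theorem.
- **(F2)** Let a smooth map into Euclidean space be restricted to a countable union of submanifolds of dimension at most $k$. Outside a Borel set of $k$-dimensional Hausdorff measure zero, every point has countably many preimages. This follows from the area formula [13, §3.2].
- **(F3)** Distinct parameters near a regular one give functions that are not affine transforms of each other. Indeed, regularity gives points $t_0,\dots,t_{r+1}$ at which the $r$ affine invariants $(\varphi_\theta(t_i)-\varphi_\theta(t_0))/(\varphi_\theta(t_1)-\varphi_\theta(t_0))$, $i\ge 2$, have an invertible Jacobian in $\theta$.

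Finally, define the incidence set
$$\Gamma_n=\{(\xi,x_1,\dots,x_n):\ \xi\text{ fits every }x_\ell\}.$$
Let $\Gamma_n'$ be its open subset on which all $\varphi_{\theta_m}'([x_\ell]_m)$ are nonzero. There, $\xi$ and the points $\varphi_{\boldsymbol\theta}(x_\ell)\in\Pi$ serve as local coordinates. Thus $\Gamma_n'$ is a manifold of dimension $P+nK$, and its projection to $\Xi$ is a submersion. The model (1) maps $\Omega^n$ diffeomorphically onto an open subset of the fiber over $\xi^\star$.

Let $\rho$ be the map that forgets $\xi$. It is an immersion where the Jacobian of the fitting equations in $\xi$ is injective, and a submersion where that Jacobian is surjective.

**Proof of Theorem 1:** (a) Since $DN<P$, (4) and the implicit function theorem give the manifold. Almost surely, the points $\varphi_{\boldsymbol\theta}(x_\ell)$ affinely span $\Pi$ for every fitting $\xi$ near $\xi^\star$. Hence $\xi\ne\xi^\star$ implies $\boldsymbol\theta\ne\boldsymbol\theta^\star$. By (F3), some $h_m$ is then not affine.

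It remains to check the other constraints in (2). Put $f=\varphi_{\boldsymbol\theta}-y_0$ with $y_0\in\Pi$. For $\xi$ near $\xi^\star$, each $f_m'$ has no zero on the compact range of its channel, so $f_m$ is invertible there. The direction of $\Pi$ is $\mathcal R(A')$ for some $A'$ in which every $K$ rows are independent. An orthonormal basis of $\mathcal N(A'^\top)$ therefore has no zero row. Multiplying it by a generic orthogonal matrix gives a dense $Q$.

(b) The law of $(\xi^\star,x_1,\dots,x_N)$ is absolutely continuous on $\Gamma_N'$. By (4), almost every realization has a neighborhood with coordinates $(x_1,\dots,x_N,v)$, where $v\in\mathbb R^{P-DN}$. Shrink the neighborhood as in (a). By (F3), the estimator then succeeds for at most one $v$ for each value of the data. Its success set is null by Fubini's theorem. Countably many such neighborhoods carry all the probability. ∎

**Proof of Theorem 2:** Let $n=N_\star$ and $k=P+nK$. We show that $n$ samples leave countably many candidates, and that one more sample removes the spurious ones. This two-stage scheme is standard for scalar measurements; cf. [6, 7].

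Each map $\varphi_{\boldsymbol\theta}$ has countable fibers, so the set of points fitted by a given $\xi$ has dimension at most $K$. By (F1), $\dim\Gamma_n\le k$. By (F2), the data tuples with uncountably many fitting $\xi$ lie in a Borel set $\mathcal B$ of $k$-dimensional measure zero.

Let $\Gamma^\circ\subset\Gamma_n'$ be the open set on which $\rho$ is an immersion. An immersion is locally bi-Lipschitz, so $\Gamma^\circ\cap\rho^{-1}(\mathcal B)$ is null in $\Gamma_n'$. By Fubini's theorem, it meets the fiber over $\xi$ in a null set for all $\xi$ outside a null set $\Xi_0$. Since $Dn\ge P$, (4) shows that $(\xi^\star,x_1,\dots,x_n)\in\Gamma^\circ$ almost surely. Thus, if $\xi^\star\notin\Xi_0$, almost surely only countably many $\xi$ fit the first $n$ samples.

Fix such a $\xi$ with some $h_m$ not affine, and keep $K+1$ channels that include $m$. The projection of $\Pi$ to these channels lies in an affine hyperplane. By Lemma 2 below, with $d=1$, the set of $s$ for which $\xi$ fits $g(As)$ is null. Almost every $s_{n+1}$ avoids all these countably many null sets. ∎

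The same argument removes the additive $N^{-1/4}$ term for approximate solutions, once the scale of $f$ is fixed.

**Corollary 1.** *In the setting of Theorem 2, let $\Theta_0$ be a compact set of regular parameters. Almost surely there is a finite $C_0$, depending on the model and the samples, such that*
$$\max_{s\in\mathcal S}\|h''(As)\|_2^2\le \frac{C_0}{N}\sum_{\ell=1}^N\|Q^\top f(x_\ell)\|_2^2$$
*for all $f=\varphi_{\boldsymbol\theta}+\beta$ with $\boldsymbol\theta\in\Theta_0^M$ and $\beta\in\mathbb R^M$, and all $Q\in\mathbb R^{M\times D}$ with $Q^\top Q=I$.*

The proof is in Appendix D.

### 3.2 Worst-Case Identifiability Analysis

A network that is wider than necessary typically represents the truth at a nonregular parameter, where Theorem 2 does not apply. The next result needs neither Assumption 3 nor an exceptional set of models.

**Theorem 3 (Every Analytic Distortion).** *Let Assumptions 1 and 2 hold, and put $D_0=\min\{D,\lfloor (K+1)/3\rfloor\}$. If*
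$$N>K+1+\frac{K+D_0}{D_0}\,r,\tag{5}$$
*then almost surely (2) has no spurious solution.*

When $D\le(K+1)/3$, condition (5) is $DN>P$. If moreover $D$ does not divide $Mr$, then Theorems 1 and 3 show that exactly $N_\star$ samples are necessary and sufficient for every regular model. In general, $(K+D_0)/D_0\le\max\{M/D,5\}$.

The proof bounds the dimension of the set on which a wrong model can agree with the true one.

**Lemma 2 (No Excess Intersection).** *Let $1\le d\le(K+1)/3$, and let every $K$ rows of $A\in\mathbb R^{(K+d)\times K}$ be independent. Let $h_m$ be nonconstant and analytic on $\mathcal J_m$ for $m\in[K+d]$, and suppose that at least $3d-2$ of them are not affine. Then, for every $K$-dimensional affine subspace $\Pi\subset\mathbb R^{K+d}$,*
$$\dim\{s\in\Omega:\ h(As)\in\Pi\}\le K-d.$$

Lemma 2 uses the second-derivative identity of [2], restricted to a submanifold. It is proved in Appendix B, independently of the theorems. Theorem 3 is proved in Appendix C.

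Table 1 evaluates the bounds at $M=130$ and $K=30$, the dimensions of the EEG experiment in [2], for one-hidden-layer tanh networks of width 256 ($r=511$).

**Table 1: Sample sizes for exact nonlinearity removal.**

| Result | Conclusion | $N$ |
|---|---|---|
| Scalar counting on $K+1$ channels (Sec. 2.2) | sufficient for every model | 15,873 |
| Theorem 3 | sufficient for every model | 2,076 |
| Theorem 2 | sufficient for almost every model | 697 |
| Theorem 1 | insufficient for every regular model | 695 |

## 4 Examples

The following constructions show that neither the extra sample nor the null set can be dropped from Theorem 2. In both, the $s_\ell$ are independent and uniform on a small ball $\mathcal S$ centered at the origin.

**Theorem 4 (Limits of Improvement).** *Let $M>K\ge2$ and $r\ge1$.*

*(a) If $D$ divides $Mr$, there are a learner class and a nonempty open set of regular ground truths for which (2) has a spurious solution with positive probability at $N=N_\star$.*

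*(b) There is a learner class such that, for every $A$ as in Assumption 1, the model with $g_m(t)=t$ is regular and (2) has a spurious solution with positive probability at $N=2r$.*

For $M\ge K(r+1)$, almost every regular model in the class of (b) is identified from $K+r+3$ samples. The ratio between the worst-case and generic sample complexities can therefore approach two.

**Proof:** (a) Let
$$\varphi_\theta(x)=x+(\theta_1^2-1)(x^2+\theta_1x^{r+2})+\sum_{i=2}^r\theta_ix^{i+1}.$$
The parameters $\theta^\pm=(\pm1,0,\dots,0)$ are regular, and both give the identity function. Let $\xi^\pm$ use $\theta^\pm$ in every channel, with $\Pi=\mathcal R(A)$.

Since $DN_\star=P$, (4) gives latent points in $\Omega$ at which the Jacobians at $\xi^+$ and $\xi^-$ are both invertible. By the implicit function theorem, every data tuple near $(As_\ell)_\ell$ is fitted by some $\xi$ near $\xi^-$. This $\xi$ gives a solution of (2), as in the proof of Theorem 1.

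A ground truth near $\xi^+$ produces such data with positive probability. Restrict to the open set of truths whose first channel has $\theta_1\ne1$. Every $\varphi_\theta$ has $\varphi_\theta(0)=0$ and $\varphi_\theta'(0)=1$, so two of them are affine transforms of each other only if they are equal. When $\theta_1^2\ne1$, the coefficients of $x^2$ and $x^{r+2}$ determine $\theta_1$. The solution near $\xi^-$ is therefore spurious.

(b) We build a class of involutions that can exchange the samples in pairs. Let $p_\theta(t)=\sum_{i=1}^r\theta_it^{2i}$. Let $\Theta$ be a neighborhood of $0$ on which $|p_\theta|<1$ and $|p_\theta'|<1/2$ throughout $[-5,5]$. For $x\in\mathcal I=(-2,2)$, define $\varphi_\theta(x)$ as the unique $y\in(-3,3)$ with
$$x+y=p_\theta(x-y).\tag{6}$$
The implicit function theorem shows that $\varphi_\theta(x)$ is jointly analytic and strictly decreasing in $x$. At $\theta=0$, we have $\varphi_0(x)=-x$ and $\partial_{\theta_i}\varphi_\theta(x)=(2x)^{2i}$. Thus $0$ is regular, and Assumption 3 holds for $g_m(t)=t$.

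Every $\varphi_\theta$ has $\varphi_\theta(0)=0$ and $\varphi_\theta'(0)=-1$. So it is affine only if it equals $-x$, which forces $\theta=0$.

Take $\mathcal S$ small enough that $|a_m^\top s|<1$ on it. Choose $z_1,\dots,z_r\in\Omega$ so that, for each $m$, the numbers $(a_m^\top z_i)^2$ are nonzero and distinct. With positive probability, $(s_i,s_{r+i})$ is close to $(z_i,-z_i)$ for all $i\in[r]$. On this event, consider for each $m$ the equations
$$a_m^\top(s_i+s_{r+i})=p_{\theta_m}\big(a_m^\top(s_i-s_{r+i})\big),\qquad i\in[r].$$
They form an invertible Vandermonde-type linear system in $\theta_m$. Its solution is close to $0$, and it is almost surely nonzero.

Equation (6) is symmetric in $x$ and $y$. Hence $f=\varphi_{\boldsymbol\theta}$ satisfies $f(x_i)=x_{r+i}$ and $f(x_{r+i})=x_i$. All transformed samples lie in $\mathcal R(A)$, so $f$ solves (2) with a dense orthonormal basis of $\mathcal N(A^\top)$. None of the $h_m$ is affine. ∎

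## 5 Conclusion

We determined, to within one sample, how much data the null space criterion needs to remove generic distortions in an analytic parametric class. The threshold is the number of unknowns divided by the dimension of the null space, and no estimator succeeds below it. We also bounded the cost of exceptional distortions and showed that this cost can be nonzero.

The results have several limitations. First, the case $N=N_\star$ remains open when $D>(K+1)/3$ and $D$ does not divide $Mr$. Second, for $M\gg K$, the worst-case number of samples per shape parameter is only located between 2 and 5. Third, the analysis assumes noiseless data and analytic learners, so it does not cover ReLU networks. Fourth, we do not bound the constant in Corollary 1, which may be very large near the threshold, and we give no efficient algorithm that attains the threshold.

---

# Supplementary Material

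## A Proof of Lemma 1

By enlarging or shrinking $Z$, we may assume that $\dim Z=D$. Write $Z=\mathcal N(B)$, where $B\in\mathbb R^{K\times M}$ has rank $K$. If $u=As$ has no zero entry, the kernel of $c\mapsto Q^\top(c\circledast u^j)$ on $\mathbb R^M$ is $\{u^{-j}\circledast Av:v\in\mathbb R^K\}$. We must therefore show that $B\operatorname{Diag}(u^{-j})A$ is invertible for some $s$.

Put $q=j-1\ge1$. Up to the factor $-q$, this matrix is the Jacobian of the rational map
$$F(s)=B(As)^{-q}.$$
Suppose that its determinant vanishes identically.

Reorder the channels and apply row operations so that $B=[\,I\ \ B'\,]$. The first $K$ rows of $A$ are independent, so we may also choose latent coordinates with $a_i^\top s=s_i$ for $i\in[K]$. In this appendix, $s_i$ denotes a coordinate of $s$. Then
$$F_i(s)=s_i^{-q}+G_i(s),\qquad G_i(s)=\sum_{m>K}B_{im}(a_m^\top s)^{-q}.$$

Let $e=(0,\dots,0,1)^\top$. For $m>K$ we have $a_m^\top e\ne0$, since $a_1,\dots,a_{K-1},a_m$ are independent. Hence $F_K$ and all the $G_i$ are analytic near $e$. Define
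$$y_i=s_i\big(1+s_i^qG_i(s)\big)^{-1/q}\quad(i<K),\qquad y_K=s_K.$$
These functions are analytic near $e$ and homogeneous of degree one. Their Jacobian at $e$ is the identity, so they are local coordinates.

For $i<K$ we have $F_i=y_i^{-q}$. The Jacobian of $F$ in the new coordinates is thus triangular, and its first $K-1$ diagonal entries are nonzero. Its vanishing determinant forces $\partial F_K/\partial y_K=0$ near $e$. So $F_K$ is a convergent power series in $y_1,\dots,y_{K-1}$ alone.

The function $F_K$ is homogeneous of degree $-q$. Euler's identity gives
$$\sum_{i<K}y_i\frac{\partial F_K}{\partial y_i}=-qF_K.$$
The operator on the left multiplies each monomial by its degree, which is nonnegative. All coefficients of the series must therefore vanish. Hence the rational function $F_K$ is identically zero.

Since $K\ge2$, no $a_m$ with $m>K$ is parallel to $a_K$. So $G_K$ is bounded near a generic point of the hyperplane $s_K=0$, while $s_K^{-q}$ is not. This contradicts $F_K\equiv0$. ∎

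## B Proof of Lemma 2

Suppose that the set contains a connected analytic submanifold $W$ of codimension $\kappa\le d-1$.

We first choose a point at which the relevant derivatives are nonzero. Consider a nonaffine $h_m$.

- If $a_m^\top s$ is constant on $W$, replace $h_m$ by a quadratic that has the same value at that constant, and nonzero first and second derivatives there. This preserves $h(As)\in\Pi$ on $W$.
- Otherwise, the level sets of $a_m^\top s$ are null in $W$, and $h_m'h_m''$ has only countably many zeros.

We can therefore pick $s_0\in W$ at which $h_m'\neq0$ for all $m$, and $h_m''\ne0$ for all nonaffine $h_m$. Below, $h'$ and $h''$ are evaluated at $As_0$.

The vectors $\lambda$ normal to $\Pi$ form a space of dimension $d$. For each of them, $\psi_\lambda(s)=\lambda^\top h(As)$ is constant on $W$. So $\nabla\psi_\lambda(s_0)$ lies in the normal space of $W$, which has dimension $\kappa<d$. Hence some $\lambda\ne0$ satisfies
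$$\nabla\psi_\lambda(s_0)=A^\top(\lambda\circledast h')=0.$$
A nonzero vector in $\mathcal N(A^\top)$ has at least $K+1$ nonzero entries. Thus $\lambda$ has at most $d-1$ zero entries.

Since $\psi_\lambda$ is critical at $s_0$ and constant on $W$, its Hessian
$$H=A^\top\operatorname{Diag}(\lambda\circledast h'')A$$
vanishes as a bilinear form on the tangent space of $W$. That space has codimension $\kappa$, so
$$\operatorname{rank}H\le2\kappa\le2d-2.$$

Let $\omega$ be the number of nonzero entries of $\lambda\circledast h''$. Then
$$2d-1=(3d-2)-(d-1)\le\omega\le K+d.$$
If $\omega\le K$, the corresponding rows of $A$ are independent, and $\operatorname{rank}H=\omega\ge2d-1$. If $\omega>K$, these rows have rank $K$, and Sylvester's rank inequality gives
$$\operatorname{rank}H\ge2K-\omega\ge K-d\ge2d-1.$$
Both cases contradict the upper bound. ∎

## C Proof of Theorem 3

### C.1 Selecting the Channels

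Given a spurious solution, call channel $m$ affine or nonaffine according to $h_m$. We select $K+d$ channels, of which $j$ are nonaffine, so that
$$1\le d\le D_0,\qquad j\ge3d-2,\qquad \frac jd\le\frac{K+D_0}{D_0}.\tag{7}$$
Note that $K\ge3D_0-1\ge2D_0$, so the last bound is at least $3$.

Start with $d=D_0$ and any $K+D_0$ channels that include a nonaffine one.

- a) If $j\ge3d-2$, then (7) already holds.
- b) If $j<d$, more than $K$ of the channels are affine. Keep $K$ of them and one nonaffine channel, so that $j=d=1$.
- c) If $d\le j<3d-2$, discard nonaffine channels one at a time until $j\ge3d-2$. Each step lowers both $j$ and $d$ by one, so the process stops at some $d\ge1$. Each step raises $j-3d$ by two, so $j\le3d-1$ when it stops.

In all cases, (5) and (7) imply
$$jr+d(K+1)<dN.\tag{8}$$

### C.2 Counting Dimensions

There are finitely many choices of the selected channels and of their nonaffine subset. Fix one.

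On the selected channels, the transformed samples lie in a $K$-dimensional affine subspace of $\mathbb R^{K+d}$. Invertible affine changes of individual coordinates preserve this property. We may therefore take $h_m(t)=t$ on the affine channels, and $h_m=\varphi_{\theta_m}\circ g_m$ on the others.

Let $Y$ be the set of choices of the subspace and of $j$ parameters $\theta_m$ for which these $h_m$ are nonaffine. Being nonaffine is an open condition, so $Y$ is an analytic manifold of dimension $jr+d(K+1)$.

Consider the analytic subset of $Y\times\Omega^N$ on which every $h(As_\ell)$, restricted to the selected channels, lies in the chosen subspace. By Lemma 2, its fibers over $Y$ have dimension at most $N(K-d)$. By (F1) and (8), its dimension is at most
$$jr+d(K+1)+N(K-d)<NK.$$
Its projection to $\Omega^N$ is therefore null. Every latent tuple in $\Omega^N$ that admits a spurious solution lies in one of these finitely many projections. ∎

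## D Proof of Corollary 1

The empirical loss is the mean squared distance from the points $\varphi_{\boldsymbol\theta}(x_\ell)$ to $\Pi=\{y:Q^\top(y+\beta)=0\}$. It is thus a function of $\xi$.

Let $\Xi_1$ consist of the $\xi$ for which $\boldsymbol\theta\in\Theta_0^M$, every $h_m$ is affine, and $\Pi$ is the affine hull of $\varphi_{\boldsymbol\theta}(g(A\mathcal S))$. By (F3) and compactness, $\Xi_1$ is finite. It does not depend on the samples.

By the proof of Theorem 2, almost surely the loss vanishes only on $\Xi_1$. Each point of $\Xi_1$ satisfies Assumption 3, so by (4) the Jacobian there is almost surely injective. Near such a point, the loss is at least a positive constant times the squared distance to that point. The quantity $\max_{\mathcal S}\|h''(As)\|_2^2$ is at most a constant times the same squared distance.

Outside these neighborhoods, the loss has a positive lower bound. This holds because $\Theta_0$ is compact and the loss tends to infinity as $\Pi$ moves away from the origin. Since $h''$ is bounded uniformly over $\Theta_0^M\times\mathcal S$, the inequality follows. ∎
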